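# A short derivation of the chain graphs induced by triangular systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Wermuth and Cox (2004) gave matrix formulae for the chain graphs that are induced when real-valued variables, discrete or continuous, have a density generated over a directed acyclic graph. We give a self-contained proof that a 0 in these formulae occurs exactly when the corresponding independence is implied. For any split of the variables into two groups, one factorization of a density accounts for all the 0s, and one Gaussian system, with coefficient 1 or −1 on every arrow, accounts for all the 1s. The proof uses no separation theorem and no selection or pruning of paths. As a supplement we show that each induced dependence can be realized on any prescribed non-trivial real sample spaces, though not within every prescribed family of distributions.

*Keywords*: Chain graphs; Conditional independence; Directed acyclic graphs; Edge matrices; Parametric cancellation; Structural zeros

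## 1. Introduction

### 1.1. Triangular systems and the graphs that they induce

Let $N=\{1,\ldots,d\}$ and give each node $i$ a set of parents $\mathrm{par}_i\subseteq\{i+1,\ldots,d\}$. The *parent graph* has an arrow to each node from each of its parents. A *triangular system* over this graph is a distribution of real-valued variables $Y_1,\ldots,Y_d$ with density

$$f_N=\prod_{i\in N} f_{i\mid \mathrm{par}_i} \tag{1}$$

with respect to a product of $\sigma$-finite measures. An independence statement is *implied* if it holds in every such system.

Now arrange the nodes into any ordered sequence of chain components. For a component $g$, write $N=(l,g,r)$, where $r$ is the past of $g$ and $l$ is its future, and put $L=l\cup g$ and $R=g\cup r$. For $i\in g$ and $j\ne i$, a missing $ij$-edge has the following meaning, according to its type:

$$\begin{array}{lll}
\text{dashed line}, & j\in g, & i\perp\!\!\!\perp j\mid r;\\
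\text{dashed arrow}, & j\in r, & i\perp\!\!\!\perp j\mid r\setminus j;\\
\text{full line or full arrow}, & j\in g\text{ or }j\in r, & i\perp\!\!\!\perp j\mid R\setminus\{i,j\}.
\end{array} \tag{2}$$

A multivariate regression chain has dashed edges, a blocked concentration chain has full edges, and a concentration regression chain has full lines and dashed arrows. The *induced* graph of each type omits precisely those edges whose statements are implied.

The main theorem of Wermuth and Cox (2004), their theorem 6, expresses these induced graphs as matrix transformations of the parent graph. Two things must be proved. A 0 in a formula must give an independence for densities of any form, and a 1 must give a dependence in some system. The obstacle to the second claim is cancellation. For example, in the linear system over the complete graph in three nodes with all coefficients and residual variances equal to 1, the concentration of the adjacent pair $(2,3)$ is $1-1=0$.

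The original argument proceeds through repeated orthogonalization of linear systems, a calculus of edge matrices and a study of edge inducing paths. The most compact later treatment that we know is by Marchetti and Wermuth (2009), who used the partial inversion of Wermuth *et al.* (2006). It shortens the algebra, but quotes from earlier work both the rule for turning parameter matrices into edge matrices and the fact that a 1 yields a dependence.

Alternatively, one can translate the matrix criterion into $d$-separation (Marchetti and Wermuth (2009), proposition 3) and call on two further theorems. The first, that separation gives independence, can be proved by passing to moral graphs of ancestral sets (Lauritzen *et al.*, 1990). For the converse, Geiger and Pearl (1990) and Meek (1995) choose a connecting path and reduce the graph to a singly connected subgraph around it. They then evaluate a determinant or argue by induction along the path. Sullivant *et al.* (2010) obtain the Gaussian case from a general theorem on minors of covariance matrices.

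The proof given here needs neither the translation nor these theorems. We keep the whole parent graph and choose signs and variances so that the induced parameter matrices become power series. Their coefficients are non-negative matrices, namely the products that appear in the formulae to be proved. The independences are read from the same products, by means of a single factorization.

### 1.2. Outline of the paper

Section 2 sets out the formulae. Section 3 treats the 1s and Section 4 the 0s. The main theorem follows in Section 5, together with its versions for linear systems, theorems 3 and 5 of Wermuth and Cox (2004). Section 6, which is not needed for the main theorem, deals with their corollary 4 and theorem 4.

We take for granted least squares regression, the quantile transformation and two elementary criteria for conditional independence: factorization of a density and, for non-singular Gaussian distributions, a zero partial covariance, regression coefficient or concentration. For these criteria see Lauritzen (1996).

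## 2. Graph and matrix terminology

### 2.1. Edge matrices for a split into two components

Let $E_{ij}=1$ if $j\in\mathrm{par}_i$ and $E_{ij}=0$ otherwise. Fix any split $N=(a,b)$. It need not respect the ordering of the nodes, and either part may be empty. With subscripts denoting submatrices, define

$$G=(I-E_{aa})^{-1},\qquad F=GE_{ab},\qquad T=E_{ba}G,\qquad H=I+E_{bb}+E_{ba}GE_{ab}. \tag{3}$$

Write $j\Rightarrow i$ if $j=i$, or if a direction preserving path leads from $j$ to $i$ with all its inner nodes in $a$. Since $E_{aa}$ is nilpotent, $G=\sum_{m\ge0}E_{aa}^m$. The four matrices are therefore non-negative, and an entry in position $(i,j)$ is positive exactly when $j\Rightarrow i$.

The indicator matrix $\mathrm{In}[M]$ replaces each non-zero entry of $M$ by 1. For symmetric non-negative $M$, the closure $\mathrm{clos}(I+M)$ has a 1 in position $(i,j)$ if $(M^m)_{ij}>0$ for some $m\ge0$, and a 0 otherwise. Thus it completes each connected component of the graph of $M$. We define

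$$\begin{aligned}
\mathcal S_{aa|b}&=\mathrm{In}[\,G\,\mathrm{clos}(I+T^{\mathrm T}T)\,G^{\mathrm T}\,],\\
\mathcal P_{a|b}&=\mathrm{In}[\,F+G\,T^{\mathrm T}\mathrm{clos}(I+TT^{\mathrm T})\,H\,],\\
\mathcal S^{bb}&=\mathrm{In}[\,H^{\mathrm T}\mathrm{clos}(I+TT^{\mathrm T})\,H\,].
\end{aligned} \tag{4}$$

These are the expressions in theorem 3 of Wermuth and Cox (2004). In their notation the indicator matrices of $G$, $F$, $T$, $H$, $I+T^{\mathrm T}T$ and $I+TT^{\mathrm T}$ are $\mathcal A^{aa}$, $\mathcal F_{ab}$, $\mathcal T_{ba}$, $\mathcal A_{bb.a}$, $\mathcal D^{aa+b}$ and $\mathcal D_{bb-a}$ respectively.

### 2.2. Clusters

Form a bipartite graph on $N$ by joining $s\in a$ to $k\in b$ whenever $s\Rightarrow k$. We call its connected components, including isolated nodes, *clusters*. A cluster $K$ *acts on* a node $i$ if $h\Rightarrow i$ for some $h\in K$ in the same part of the split as $i$. The following reading of equations (4) corresponds to the alternating paths of Marchetti and Wermuth (2009).

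*Lemma 1* (edge matrices and clusters). The matrices $\mathcal S_{aa|b}$ and $\mathcal S^{bb}$ have a 1 in position $(i,j)$ if and only if some cluster acts on both $i$ and $j$. The matrix $\mathcal P_{a|b}$ has a 1 there if and only if some cluster acts on both nodes or $j\Rightarrow i$.

*Proof.* The positive entries of $(T^{\mathrm T}T)^m$, $T^{\mathrm T}(TT^{\mathrm T})^m$ and $(TT^{\mathrm T})^m$ record walks in the bipartite graph. Hence $\mathrm{clos}(I+T^{\mathrm T}T)$, $T^{\mathrm T}\mathrm{clos}(I+TT^{\mathrm T})$ and $\mathrm{clos}(I+TT^{\mathrm T})$ are positive exactly at pairs of nodes in a common cluster. The outer factors $G$ and $H$ in equations (4) require this cluster to act on $i$ and on $j$. The term $F$ adds the case $j\Rightarrow i$. □

## 3. Linear triangular systems

### 3.1. Induced parameter matrices

A *linear triangular system* is given by $AY=\varepsilon$. The matrix $A$ has unit diagonal and, for $j\neq i$, $A_{ij}\ne0$ exactly when $j\in\mathrm{par}_i$. The residuals $\varepsilon$ have mean 0 and a non-singular diagonal covariance matrix $\Delta$.

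Let $\Sigma=\mathrm{cov}(Y)$, and let $\Pi_{a|b}$ and $\Sigma_{aa.b}$ be the coefficient matrix and the residual covariance matrix in the least squares regression of $Y_a$ on $Y_b$. The next formulae are due to Wermuth and Cox (2004). We derive them by direct elimination, as do Marchetti and Wermuth (2009).

*Lemma 2* (parameters for two components). Put $\phi=-A_{aa}^{-1}A_{ab}$, $\theta=A_{ba}A_{aa}^{-1}$, $A_{bb.a}=A_{bb}-\theta A_{ab}$ and $V=\Delta_{bb}+\theta\Delta_{aa}\theta^{\mathrm T}$. Then

$$\begin{aligned}
\Sigma_{aa.b}&=A_{aa}^{-1}(\Delta_{aa}^{-1}+\theta^{\mathrm T}\Delta_{bb}^{-1}\theta)^{-1}A_{aa}^{-\mathrm T},\\
\Pi_{a|b}&=\phi-A_{aa}^{-1}\Delta_{aa}\theta^{\mathrm T}V^{-1}A_{bb.a},\\
\Sigma_{bb}^{-1}&=A_{bb.a}^{\mathrm T}V^{-1}A_{bb.a}.
\end{aligned} \tag{5}$$

*Proof.* Solving the equations in $a$ for $Y_a$ and substituting into those in $b$ gives

$$Y_a=\phi Y_b+A_{aa}^{-1}\varepsilon_a,\qquad A_{bb.a}Y_b=\eta,\qquad \eta=\varepsilon_b-\theta\varepsilon_a .$$

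As $\mathrm{cov}(\eta)=V$ is positive definite, $A_{bb.a}$ is invertible and the third formula holds. Regression on $Y_b$ is thus the same as regression on $\eta$. The regression of $\varepsilon_a$ on $\eta$ has coefficient matrix $-\Delta_{aa}\theta^{\mathrm T}V^{-1}$, which gives the second formula. Its residual covariance matrix is $\Delta_{aa}-\Delta_{aa}\theta^{\mathrm T}V^{-1}\theta\Delta_{aa}$. Multiplying this by $\Delta_{aa}^{-1}+\theta^{\mathrm T}\Delta_{bb}^{-1}\theta$ yields $I$, which gives the first. □

### 3.2. A system without cancellation

Expansion in a small parameter was used for undirected Gaussian graphs by Lněnička and Matúš (2007), and Zhao (2024) relates Gaussian linear systems to matrix series of walks. The ingredient that we add is a choice of signs and variances adapted to the split.

*Lemma 3* (one system displays every edge). Consider the linear triangular system

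$$Y_i=\sum_{j\in\mathrm{par}_i\cap a}Y_j-\sum_{j\in\mathrm{par}_i\cap b}Y_j+\varepsilon_i,\qquad \Delta_{aa}=tI,\quad\Delta_{bb}=I. \tag{6}$$

For all sufficiently small $t>0$,

$$\mathrm{In}[\Sigma_{aa.b}]=\mathcal S_{aa|b},\qquad \mathrm{In}[\Pi_{a|b}]=\mathcal P_{a|b},\qquad \mathrm{In}[\Sigma_{bb}^{-1}]=\mathcal S^{bb}.$$

*Proof.* Here $A_{aa}=I-E_{aa}$, $A_{ba}=-E_{ba}$, $A_{ab}=E_{ab}$ and $A_{bb}=I+E_{bb}$. Therefore

$$A_{aa}^{-1}=G,\qquad \phi=-F,\qquad\theta=-T,\qquad A_{bb.a}=H,\qquad V=I+tTT^{\mathrm T}.$$

For small $t$, the geometric series turns equations (5) into

$$\begin{aligned}
t^{-1}\Sigma_{aa.b}&=\sum_{m\ge0}(-t)^m\,G(T^{\mathrm T}T)^mG^{\mathrm T},\\
-\Pi_{a|b}&=F+\sum_{m\ge0}(-t)^{m+1}\,GT^{\mathrm T}(TT^{\mathrm T})^mH,\\
\Sigma_{bb}^{-1}&=\sum_{m\ge0}(-t)^m\,H^{\mathrm T}(TT^{\mathrm T})^mH.
\end{aligned}$$

The matrices $G$, $F$, $T$ and $H$ are non-negative. So, by the definition of closure, an entry in equations (4) is 1 exactly when the corresponding power series has a non-zero coefficient. Such a series is non-zero for all small $t>0$, since its first non-zero term dominates. There are only finitely many entries. □

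## 4. Factorizations of densities

To treat arbitrary densities we again eliminate $Y_a$ in favour of its residuals, which are now uniform variables. This substitution is familiar for hidden variables (Evans, 2016). The resulting factorization of the marginal density $f_b$ is that over the c-components of Tian and Pearl (2002); see also Evans (2018). By retaining the uniform variables we obtain all three kinds of independence together.

*Lemma 4* (0s give independences). For disjoint sets $\alpha$ and $\beta$, every triangular system (1) satisfies

(a) $\alpha\perp\!\!\!\perp\beta\mid b$, if $\alpha,\beta\subseteq a$ and $[\mathcal S_{aa|b}]_{\alpha,\beta}=0$;

(b) $\alpha\perp\!\!\!\perp\beta\mid b\setminus\beta$, if $\alpha\subseteq a$, $\beta\subseteq b$ and $[\mathcal P_{a|b}]_{\alpha,\beta}=0$;

(c) $\alpha\perp\!\!\!\perp\beta\mid b\setminus(\alpha\cup\beta)$, if $\alpha,\beta\subseteq b$ and $[\mathcal S^{bb}]_{\alpha,\beta}=0$.

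*Proof.* Generate the variables in the order $d,\ldots,1$. At $k\in b$, draw $Y_k$ from $f_{k|\mathrm{par}_k}$. At $s\in a$, draw a new variable $U_s$, uniform on $(0,1)$, and let $Y_s$ be the $U_s$-quantile of $f_{s|\mathrm{par}_s}$. Then $Y$ has density (1). By repeated substitution, each $Y_i$ with $i\in a$ is a function of only those $U_s$, $s\in a$, and $Y_j$, $j\in b$, for which $s\Rightarrow i$ and $j\Rightarrow i$.

Each uniform draw has density 1. The joint density of $(U_a,Y_b)$ is therefore $\prod_{k\in b}f_{k|\mathrm{par}_k}$, with these functions substituted for the parents in $a$. The factor for $k$ involves only those $u_s$ and $y_j$ with $s\Rightarrow k$ and $j\Rightarrow k$, and every such $s$ lies in the cluster of $k$.

Let $\psi_K$ be the product of the factors for $k\in K\cap b$. It involves $u_s$ only if $s\in K$, and $y_j$ only if $K$ acts on $j$. With $\lambda_K=\int\psi_K\,\mathrm du_{K\cap a}$ we have

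$$f(y_b)=\prod_K\lambda_K,\qquad f(u_a\mid y_b)=\prod_K\psi_K/\lambda_K. \tag{7}$$

Where $\lambda_K$ is 0 or infinite, an event of probability 0, we read the ratio as 1.

Thus, given $Y_b=y_b$, the groups $U_{K\cap a}$ are independent. Each $Y_i$ with $i\in a$ uses only groups whose clusters act on $i$. In all three cases, lemma 1 shows that no cluster acts both on a node of $\alpha$ and on a node of $\beta$.

In case (a), given $y_b$, the vectors $Y_\alpha$ and $Y_\beta$ are functions of disjoint collections of independent groups.

In case (b), the conditional densities of the groups used by $Y_\alpha$ do not involve $y_\beta$. Nor does the function that defines $Y_\alpha$, because lemma 1 excludes $j\Rightarrow i$ for $i\in\alpha$ and $j\in\beta$. So the distribution of $Y_\alpha$ given $y_b$ is free of $y_\beta$.

In case (c), each factor $\lambda_K$ of $f(y_b)$ is free of $y_\alpha$ or free of $y_\beta$. □

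## 5. Induced chain graph models

### 5.1. Two components

For distinct nodes $i$ and $j$ we match edge matrices, parameter matrices and statements as follows:

$$\begin{array}{llll}
i,j\in a: & \mathcal S_{aa|b}, & \Sigma_{aa.b}, & i\perp\!\!\!\perp j\mid b;\\
i\in a,\ j\in b: & \mathcal P_{a|b}, & \Pi_{a|b}, & i\perp\!\!\!\perp j\mid b\setminus j;\\
i,j\in b: & \mathcal S^{bb}, & \Sigma_{bb}^{-1}, & i\perp\!\!\!\perp j\mid b\setminus\{i,j\}.
\end{array} \tag{8}$$

A *structural* 0 is an entry of a parameter matrix that vanishes in every linear triangular system over the parent graph.

*Theorem 1* (edge matrices, structural 0s and independences). For any parent graph, any split $N=(a,b)$ and each row of display (8), the following are equivalent:

(a) the edge matrix has a 0 in position $(i,j)$;

(b) the independence statement is implied;

(c) the parameter matrix has a structural 0 in position $(i,j)$.

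*Proof.* Lemma 4 shows that (a) gives (b). Any linear system has the same parameter matrices as the Gaussian system with the same $A$ and $\Delta$, whose density is of the form (1). So (b) gives (c). Lemma 3 shows that (c) gives (a). □

Wermuth and Cox (2004) consider non-degenerate systems in which each arrow represents a proper dependence. This restriction does not change the set of implied statements. Lemma 4 holds without it, and the Gaussian systems just used satisfy it.

### 5.2. Any number of chain components

*Theorem 2* (induced chain graphs; Wermuth and Cox (2004), theorem 6). Take any parent graph and any ordered sequence of chain components. For a component $g$, compute $\mathcal S_{LL|r}$ and $\mathcal P_{L|r}$ from equations (4) with $(a,b)=(L,r)$, and compute $\mathcal S^{RR}$ with $(a,b)=(l,R)$. In the induced chain graph, the lines within $g$ and the arrows from $r$ to $g$ have the edge matrices

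(a) $[\mathcal S_{LL|r}]_{g,g}$ and $[\mathcal P_{L|r}]_{g,r}$ for a multivariate regression chain;

(b) $[\mathcal S^{RR}]_{g,g}$ and $[\mathcal S^{RR}]_{g,r}$ for a blocked concentration chain;

(c) $[\mathcal S^{RR}]_{g,g}$ and $[\mathcal P_{L|r}]_{g,r}$ for a concentration regression chain.

That is, the entry for two distinct nodes is 0 if and only if the corresponding statement (2) holds in every triangular system over the parent graph.

*Proof.* The first two statements in display (2) are the first two in display (8) for $(a,b)=(L,r)$. The third is the third in display (8) for $(a,b)=(l,R)$. Apply theorem 1. □

The parameters of the corresponding linear chains are the same submatrices of $\Sigma_{LL.r}$, $\Pi_{L|r}$ and $\Sigma_{RR}^{-1}$. Lemma 2 gives their values and theorem 1 gives their structural 0s. This recovers theorems 5 and 3 of Wermuth and Cox (2004).

## 6. Using the results

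### 6.1. Separation of sets of nodes

The following contains theorem 4(a) and corollary 4 of Wermuth and Cox (2004).

*Corollary 1* (matrix criterion for separation). Let $\alpha$, $\beta$ and $C$ be disjoint sets of nodes and put $a=N\setminus C$. The following are equivalent:

(a) $[\mathcal S_{aa|C}]_{\alpha,\beta}=0$;

(b) $\alpha\perp\!\!\!\perp\beta\mid C$ is implied;

(c) the partial correlation $\rho_{ij.C}$ vanishes for all $i\in\alpha$ and $j\in\beta$ in every linear triangular system over the parent graph.

*Proof.* Lemma 4 shows that (a) gives (b). Statement (b) passes to single nodes $i\in\alpha$ and $j\in\beta$, so theorem 1 leads from (b) to (c) and from (c) to (a). □

### 6.2. Dependences for other types of variable

Theorem 4(b) of Wermuth and Cox (2004) says that a dependence which is possible in linear systems can also be generated in distributions of arbitrary form. It carries the proviso that the successive trivariate families along an edge inducing path are association inducing, and it does not delimit the class of distributions formally.

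If arbitrary form refers to the types of the variables, the assertion holds without any proviso. For finite sample spaces this is due to Meek (1995), whose polynomial argument we use below.

*Theorem 3* (dependence on prescribed sample spaces). Let $\nu_1,\ldots,\nu_d$ be probability measures on the real line, none concentrated at one point. Suppose that $\rho_{ij.C}\ne0$ in some linear triangular system over the parent graph. Then $i\perp\!\!\!\perp j\mid C$ fails in some triangular system over that graph which has a positive density with respect to $\nu_1\times\cdots\times\nu_d$ and a proper dependence for every arrow.

*Proof.* Take $b=C$. By theorem 1 and lemma 1, some cluster acts on both $i$ and $j$. So there are $s_0,\ldots,s_m\in a$ and $k_1,\ldots,k_m\in b$ such that, with $k_0=i$ and $k_{m+1}=j$,

$$s_p\Rightarrow k_p\quad\text{and}\quad s_p\Rightarrow k_{p+1}\qquad(p=0,\ldots,m).$$

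Choose $m$ minimal. Then $s_p\Rightarrow k_q$ only for $q=p$ and $q=p+1$, since any other such relation would shorten the sequence. In particular the $s_p$ are distinct, and so are the $k_q$.

We first define variables $Z_h$ with values 0 and 1. Let $W_h$ be the product of the $Z$-variables at the parents of $h$ in $a$, an empty product being 1. For $h\in a$ put $Z_h=U_hW_h$, where $U_{s_0},\ldots,U_{s_m}$ are independent fair binary variables and all other $U_h$ equal 1. For $h\in\{k_1,\ldots,k_m\}$ let $Z_h=1$ with conditional probability $(1+W_h)/3$. For the other $h\in b$ put $Z_h=1$.

Then $Z_i=U_{s_0}$, $Z_j=U_{s_m}$ and $W_{k_p}=U_{s_{p-1}}U_{s_p}$ for $p=1,\ldots,m$. The $2\times2$ table $\Pr(Z_i=x,Z_j=z,Z_C=\mathbf 1)$ is consequently a positive multiple of

$$\begin{pmatrix}1&1\\1&2\end{pmatrix}^{m},$$

and has non-zero determinant. In a general binary system over the graph, this determinant is a polynomial in the probabilities $\Pr(Z_h=1\mid Z_{\mathrm{par}_h})$. As it is not identically 0, it is non-zero for some choice in which these probabilities are distinct and lie in $(0,1)$. Make such a choice.

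Finally, split the line into two Borel sets of positive $\nu_h$-measure, labelled 0 and 1. Given $Z$, draw the $Y_h$ independently, each from $\nu_h$ conditioned on the set labelled $Z_h$. As $Z_h$ is a function of $Y_h$, this gives a triangular system with positive density and a proper dependence for every arrow. The distribution of $(Z_i,Z_j)$ given $Y_C$ equals that given $Z_C$, so $Y_i$ and $Y_j$ are dependent given $Y_C$. □

A stronger reading would require a dependent member in every family, fixed in advance, whose successive trivariate margins satisfy the proviso. That reading is false. Consider the graph

$$3\rightarrow1\leftarrow4\rightarrow2\leftarrow5,$$

with all variables taking values in the integers modulo 5, and with $Y_3$, $Y_4$ and $Y_5$ independent and uniform. Define functions on $0,\ldots,4$ by

$$e=(6,1,1,1,1),\qquad o_1=(0,3,1,-1,-3),\qquad o_2=(0,-1,3,-3,1).$$

For rational $\kappa\in(0,1/400)$ and $n=1,2$, put

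$$p_n(w\mid u,v)=\{\tfrac1{10}+\kappa\,o_n(w-u)\}\,e(v-w)-\kappa\,e(w-u)\,o_n(v-w).$$

These numbers are positive, and they sum to 1 over $w$ because convolution is commutative. Use $p_1$ for $Y_1$ given $(Y_3,Y_4)$, and $p_2$ for $Y_2$ given $(Y_5,Y_4)$.

The conditional tables for neighbouring nodes have entries $\tfrac15+2\kappa o_n(w-u)$ and $\tfrac1{10}e(v-w)-2\kappa o_n(v-w)$. They are non-constant rational circulants with row sums 1. Hence they are non-singular, since $1+x+\cdots+x^4$ is irreducible over the rationals. All conditional families between neighbours are therefore complete. This is the condition by which lemma 6 of Wermuth and Cox (2004) makes each successive triple association inducing.

Given $Y_1=w$ and $Y_2=w+\delta$, the table of $(Y_3,Y_5)$ is proportional to $\sum_v p_1(w\mid u,v)\,p_2(w+\delta\mid u',v)$. It factors through the $2\times2$ matrix of inner products of $e$ and $o_1$ with $e(\cdot-\delta)$ and $o_2(\cdot-\delta)$. For $\delta=0,\pm1,\pm2$ this matrix is respectively

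$$\begin{pmatrix}40&0\\0&0\end{pmatrix},\qquad \begin{pmatrix}15&\pm5\\\pm15&5\end{pmatrix},\qquad\begin{pmatrix}15&\mp15\\\pm5&-5\end{pmatrix}.$$

Each has rank 1, so $3\perp\!\!\!\perp5\mid\{1,2\}$ holds throughout the family. Yet the statement is not implied, because for $b=\{1,2\}$ all five nodes form one cluster. The example does not affect theorem 2, which concerns the independences shared by all systems over the parent graph.
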